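\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Sy}{\mathcal{S}}
\newcommand{\Lip}{\mathrm{Lip}}

\title{Sharp Regularity of the Normal Form $V=\|\Psi\|^2$\\ for Lyapunov Functions with Degenerate Minima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A smooth, proper, positive definite function $V$ on $\R^m$ with a single critical point is the squared norm of a diffeomorphism, provided that this point is non-degenerate. This theorem underlies the PolarNet architecture for Lyapunov functions. At a degenerate minimum, earlier results give $V=\|\Psi\|^2$ only with a homeomorphism $\Psi$ whose derivatives are uncontrolled near the minimum. We construct more regular homeomorphisms. If $m\ne5$, one nonzero Taylor coefficient of $V$ at the minimum suffices for a locally Lipschitz $\Psi$. If the corank of the Hessian is not $5$ and the degenerate part of $V$ has finite order $2p$, then $\Psi$ can be taken $\C^1$, and it has H\"older smoothness $q/(q-p+1)$ whenever $V\ge c\|x\|^{2q}$ near the origin. For real analytic $V$ no dimension is excluded, and $\Psi$ can be taken $\C^{1,\alpha}$ for some $\alpha>0$ and a smooth diffeomorphism off the origin. In corank at least two these results are sharp. Polynomials show that the exponent is optimal for all integers $q\ge p\ge2$, a flat degenerate part can rule out $\C^1$, and a flat $V$ can rule out any prescribed modulus of continuity.
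\end{abstract}

\section{Introduction}

A Lyapunov function has no critical point other than the equilibrium that it certifies. One way to build this property into a model is to write $V=\|\Psi\|^2$, where $\Psi$ is a change of coordinates. Zhong, Cheng, Ye and Zhou \cite{polarnet} base their PolarNet architecture on this form. Their main theorem says that a smooth, proper, positive definite function with a single, \emph{non-degenerate} critical point always has this form, with $\Psi$ a smooth diffeomorphism. This global Morse lemma is also proved by Boumal, Criscitiello and Rebjock \cite[Theorem 3.3]{bcr}.

Non-degeneracy, however, cannot always be arranged. Some asymptotically stable polynomial systems have a polynomial Lyapunov function but no non-degenerate one \cite[Proposition 3.5]{jong1}. For degenerate minima, the best representation we know of is due to Gr\"une, Sontag and Wirth \cite{gsw} and to Kvalheim and Sontag \cite{ks}. It gives $V=\|\Psi\|^2$ with a homeomorphism $\Psi$ that is smooth off the origin if $m\neq5$. It gives no bound on $D\Psi$ near the equilibrium, although $D\Psi$ enters the Lyapunov inequality. These authors obtain a $\C^1$ map only after the square is replaced by another profile, which depends on $V$.

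We keep the exact identity $V=\|\Psi\|^2$ and replace non-degeneracy by vanishing to finite order. Theorem~\ref{thm:main} gives a Lipschitz $\Psi$ when $V$ is not flat and $m\ne5$. It gives a $\C^1$ map when the degenerate part of $V$ is not flat and the corank is not $5$, with an explicit H\"older exponent under a polynomial lower bound on $V$. Real analytic functions are covered in every dimension. In corank at least two, Theorem~\ref{thm:sharp} shows that the exponent is optimal for all integer values of its parameters, and Theorem~\ref{thm:flat} shows that neither non-flatness assumption can be dropped. To our knowledge, both the regularity results and the obstructions are new.

\section{Preliminary}

\subsection{Problem formulation}

Let $\X\subset\R^m$ be open with $0\in\X$. Smooth means $\C^\infty$. The first definition is taken from \cite{polarnet}.

\begin{definition}[Single pole function]
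A smooth $V:\X\to\R$ is a \emph{single pole function} if $V(0)=0$, if $V(x)>0$ and $\nabla V(x)\ne0$ for $x\neq0$, and if all sublevel sets $\{V\le c\}$ are compact.
\end{definition}

\begin{definition}[Polar map]
A \emph{polar map} of $V$ is a homeomorphism $\Psi:\X\to\R^m$ with $V=\|\Psi\|^2$. It is \emph{regular} if it restricts to a smooth diffeomorphism $\X\setminus\{0\}\to\R^m\setminus\{0\}$.
\end{definition}

We ask how smooth a polar map can be on a neighbourhood of the origin. For $s=d+\alpha$, with $d\ge0$ an integer and $0<\alpha\le1$, let $\Lip^s=\C^{d,\alpha}$ be the class of $\C^d$ maps whose $d$-th derivatives are locally $\alpha$-H\"older. Thus $\Lip^1$ means locally Lipschitz and $\Lip^2=\C^{1,1}$. A \emph{modulus} is a nondecreasing function $\omega\ge0$ with $\omega(t)\to0$ as $t\to0$. A map $F$ \emph{has modulus $\omega$ near $0$} if $\|F(x)-F(x')\|\le C\omega(\|x-x'\|)$ for some $C$ and all $x,x'$ near $0$.

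The \emph{order} of a smooth function is the degree of its first nonzero Taylor term at $0$. The function is \emph{flat} if there is no such term.

Let $n=\dim\ker D^2V(0)$ be the \emph{corank}, and let $k=m-n$. Write $x=(v,z)$, with $z$ in the kernel and $v$ orthogonal to it. Near $0$ the equation $\partial_vV=0$ has a unique smooth solution $v=v(z)$. We call $W(z)=V(v(z),z)$ the \emph{degenerate part} of $V$. The Morse lemma with parameters \cite[Lemma C.6.1]{horm} gives smooth coordinates $(u,z)\in\R^k\times\R^n$ near $0$ in which
\begin{equation}\label{eq:split}
V=\|u\|^2+W(z).
\end{equation}
For small $z\ne0$ we have $W(z)>0$ and $\nabla W(z)\ne0$. Also $D^2W(0)=0$, so if $n\geq1$ then $W$ is either flat or of even order $2p$ with $p\ge2$. The Taylor series of $V$ determines that of $W$, and $W$ is analytic if $V$ is. If $D^2V(0)=0$, then $W=V$.

\subsection{Limitation of existing results}

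A polar map that is a diffeomorphism forces $D^2V(0)=2D\Psi(0)^\intercal D\Psi(0)$ to be invertible. So the theorem of \cite{polarnet,bcr} stops at $n=0$. The system
\begin{equation}\label{eq:example}
\dot x_1=x_2-x_1^3,\qquad \dot x_2=-x_1^3-x_2^3
\end{equation}
from \cite[Proposition 3.5]{jong1} lies beyond it. It has the Lyapunov function $x_1^4/4+x_2^2/2$, and all of its smooth Lyapunov functions are degenerate. For arbitrary corank the following is known.

\begin{proposition}[{\cite[Proposition 1]{gsw}, \cite[Proposition 2]{ks}}]\label{prop:ks}
Let $V\ge0$ be a smooth proper function on a connected $m$-manifold, with a unique critical point at which $V=0$. Then $V=\|\Psi\|^2$ for a homeomorphism $\Psi$ onto $\R^m$. If $m\ne5$, then $\Psi$ can be taken to be a smooth diffeomorphism off the critical point.
\end{proposition}

The map has the form $\Psi=\sqrt V\,\theta$, where the angle $\theta\in S^{m-1}$ is transported from one level set along a gradient flow. The derivative of this flow may grow very quickly near the origin. For $m\ne5$ the cited results also give a $\C^1$ map $T$ with $V=\gamma(\|T\|)$, where the profile $\gamma$ is chosen to absorb this growth. Theorem~\ref{thm:flat} below shows that this clause is false for $\gamma(t)=t^2$. With the radius fixed at $\sqrt V$, any gain in regularity has to come from the angle.

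\section{Method}

\subsection{Design of the polar map}

We distribute the angle very unevenly over each level set. A non-flat function increases radially on some narrow cone, and inside that cone its level sets have simple geometry. We use this small part of each level set to cover almost the whole sphere. The remainder, however complicated, is squeezed injectively into a cap that shrinks very quickly as the level tends to zero. Outside the cone, $\Psi$ then equals $\sqrt V$ times a constant vector, up to a flat error.

\begin{theorem}\label{thm:main}
Let $V$ be a single pole function on $\X\subset\R^m$, with corank $n$ and degenerate part $W$.
\begin{enumerate}
\item[$i)$] If $V$ is not flat and $m\ne5$, then $V$ has a regular polar map that is locally Lipschitz.
\item[$ii)$] If $n\ge1$, $n\ne5$, and $W$ has finite order $2p$, then $V$ has a $\C^1$ polar map. It is regular, except possibly when $n=4<m$. If moreover $V(x)\ge c\|x\|^{2q}$ near $0$ for some real $c,q>0$, then this map is of class $\Lip^s$, where
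\begin{equation}\label{eq:s}
s=\frac{q}{q-p+1}.
\end{equation}
\item[$iii)$] If $n\le1$, then $V$ has a regular $\C^1$ polar map. For $n=0$ it is a smooth diffeomorphism.
\end{enumerate}
If $V$ is real analytic near $0$, then $i)$ and $ii)$ hold without the exceptions $m=5$, $n=5$ and $n=4<m$.
\end{theorem}

\begin{proof}[Outline of the proof]
The cone construction gives a local polar map $\Phi$ of $W$. Glaeser's inequality bounds its $j$-th derivatives by a multiple of $W^{(1-j)/2}\|z\|^{j(p-1)}$, and this bound yields \eqref{eq:s}. The map $(u,\Phi(z))$ is a polar map of \eqref{eq:split}, but it is singular along $z=0$. We repair it in a thin neighbourhood of that set, keeping both the norm and the regularity, and then extend it to $\X$. The complete proof is in Appendix~\ref{app:main}.
\end{proof}

\begin{remark}
The case $n=0$ is Theorem 1 of \cite{polarnet}. In $ii)$ we necessarily have $q\ge p\ge2$, so $1<s\le p$. The Lyapunov function of \eqref{eq:example} has $p=q=2$ and therefore a regular $\C^{1,1}$ polar map. The function $x_1^2x_2^2+\|x\|^6$ has $p=2$, $q=3$ and a regular $\C^{1,1/2}$ polar map.
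\end{remark}

\subsection{Theoretical guarantee for analytic Lyapunov functions}

For analytic functions, such as those produced by sum-of-squares programming, the growth assumptions hold automatically.

\begin{corollary}\label{cor:analytic}
In every dimension, a single pole function that is real analytic near $0$ has a regular polar map of class $\C^{1,\alpha}$ for some $\alpha>0$. For a polynomial of degree $d\ge4$ one can take $\alpha=2/((d-1)^m-1)$.
\end{corollary}

\begin{proof}
The case $n=0$ is part $iii)$, so let $n\ge1$. The \L ojasiewicz inequality gives $V\ge c\|x\|^{2q}$ near $0$ for some $q$. For a polynomial of degree $d$ with an isolated zero, it holds with $2q=(d-1)^m+1$ \cite{gw}. In particular $W$ is not flat, and part $ii)$ applies. Since $p\ge2$, we have $s\ge1+1/(q-1)$.
\end{proof}

Suppose that such a $V$ is a Lyapunov function of $\dot x=f(x)$, with $f$ continuous. In the coordinates $y=\Psi(x)$ the system has the continuous right-hand side $(D\Psi\,f)\circ\Psi^{-1}$, and the given certificate becomes exactly $\|y\|^2$.

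\section{Counterexamples}

The obstructions in this section apply to all polar maps, regular or not. Throughout, $x=(u,z)\in\R^k\times\R^n$.

\subsection{Sharpness of the exponent}

For integers $n,p\ge2$ put
\begin{equation}\label{eq:P}
P(z)=\|z\|^{2p-4}\sum_{1\le i<l\le n}z_i^2z_l^2 .
\end{equation}

\begin{theorem}\label{thm:sharp}
Let $k\ge0$, $n\ge2$ and $p\ge2$ be integers.
\begin{enumerate}
\item[$i)$] Let $q\ge p$ be an integer and define $s$ by \eqref{eq:s}. For all sufficiently small $\delta>0$, the polynomial single pole function $\|u\|^2+P(z)+\delta\|z\|^{2q}$ has no polar map of class $\Lip^{s'}$ with $s'>s$. If $s$ is an integer, it has none of class $\C^s$.
\item[$ii)$] For every modulus $\omega$ there is a flat function $\gamma$ such that $\|u\|^2+P(z)+\gamma(\|z\|)$ is a single pole function, and none of its $\C^1$ polar maps has a derivative with modulus $\omega$ near $0$.
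\end{enumerate}
\end{theorem}

\begin{proof}[Outline of the proof]
The sublevel sets have a thin arm along each half-axis of $\R^n$. If $\Psi$ were too smooth, it would be nearly affine on a cross-section of each arm. It would then send the tip of that arm onto nearly half of a ball, and three such images cannot be disjoint. Appendix~\ref{app:sharp} gives the complete proof.
\end{proof}

\subsection{Flat minima}

\begin{theorem}\label{thm:flat}
Let $n\ge2$.
\begin{enumerate}
\item[$i)$] For every modulus $\omega$ there is a flat single pole function on $\R^n$ that has no polar map with modulus $\omega$ near $0$.
\item[$ii)$] For every $k\ge1$ there is a flat single pole function $W$ on $\R^n$ such that $\|u\|^2+W(z)$ has no $\C^1$ polar map.
\end{enumerate}
\end{theorem}

\begin{proof}[Outline of the proof]
Flatness allows a sublevel set to carry a finger that has a tiny neck and passes close to every point of a sphere. A polar map with the given modulus must send the finger, and hence the sphere, into a tiny set. This is incompatible with the way the sphere surrounds $\{z=0\}$. Appendix~\ref{app:flat} gives the complete proof.
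\end{proof}

Apart from the exceptional value $5$, we can now say exactly which Taylor series guarantee a Lipschitz or a $\C^1$ polar map.

\begin{corollary}\label{cor:taylor}
Let $V$ be a single pole function on $\R^m$, $m\ge2$, with corank $n$ and degenerate part $W$. Let $[V]$ be the set of single pole functions on $\R^m$ that have the same Taylor series at $0$.
\begin{enumerate}
\item[$i)$] For $m\ne5$, every member of $[V]$ has a locally Lipschitz polar map if and only if $V$ is not flat.
\item[$ii)$] For $n\ne5$, every member of $[V]$ has a $\C^1$ polar map if and only if $n\le1$ or $W$ is not flat.
\end{enumerate}
\end{corollary}

\begin{proof}
Sufficiency is Theorem~\ref{thm:main}. If $V$ is flat, Theorem~\ref{thm:flat}\,$i)$ with $\omega(t)=t$ gives necessity in both parts. The remaining case is $k\ge1$, $n\ge2$ and $W$ flat. The germ of the chart in \eqref{eq:split} extends to a diffeomorphism $\varphi$ of $\R^m$, by cutting off its nonlinear part outside a sufficiently small ball. Composing the function of Theorem~\ref{thm:flat}\,$ii)$ with $\varphi$ gives a member of $[V]$ with no $\C^1$ polar map.
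\end{proof}

\section{Limitations and future directions}

Our estimates concern $\Psi$ and not its inverse. The inverse cannot be Lipschitz at a degenerate minimum, since this would force $V\ge c\|x\|^2$. We do not know whether, for analytic $V$, the exponent \eqref{eq:s} can be combined with a H\"older inverse.

For non-analytic $V$, the dimensional exceptions in Theorem~\ref{thm:main} enter only through Lemma~\ref{lem:top}. They correspond to the smooth Poincar\'e and Schoenflies problems in dimension four. We do not claim that they are necessary under our hypotheses. We also make no claim that \eqref{eq:s} is optimal in corank one.

Finally, these are representation theorems. A network made of diffeomorphic layers cannot realize a degenerate minimum exactly, and the design of trainable layers that can is left open.

\section{Related works}

Wilson \cite{wilson} showed that level sets of Lyapunov functions are homotopy spheres. Proposition~\ref{prop:ks} builds on this and is the result closest to ours, and we use it to identify level sets with spheres. Kvalheim \cite{kval} proves parametric versions. In the non-degenerate case, \cite{polarnet} glues a Morse chart to a gradient flow, while \cite{bcr} uses the Palais--Cerf disc theorem, which we also need. Jongeneel studies when non-degenerate Lyapunov functions exist \cite{jong1} and how invertible networks approximate them \cite{jong2}.

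A second line of work concerns square roots and sums of squares, with no injectivity requirement. Glaeser \cite{glaeser} proved that the square root of a nonnegative $\C^2$ function is $\C^1$ if its second derivatives vanish at its zeros. Fefferman and Phong \cite{fp} write nonnegative smooth functions as finite sums of squares of $\C^{1,1}$ functions, and $\C^2$ fails in general \cite{bbcp}. We borrow Glaeser's inequality, and the use of a position-dependent length scale, from this literature. The polynomials in Theorem~\ref{thm:sharp} are sums of squares of polynomials, so our obstruction is of a different kind.

Two other ingredients are known devices. Lemma~\ref{lem:flatten} is a variant of the flat rescaling used in \cite{gsw} and \cite[Lemma 6.3]{fathi}. We apply it to the angle instead of the radius. The curve selection argument in Lemma~\ref{lem:top} follows Milnor \cite[\S3]{milnorsing}.

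\section{Conclusion}

We extended the representation $V=\|\Psi\|^2$, with control on the derivatives of $\Psi$, from non-degenerate minima to minima of finite order, outside a few exceptional dimensions and coranks. Analytic single pole functions are covered in all dimensions. In corank at least two, the examples show that the exponent $q/(q-p+1)$ is optimal for integer $q$ and that the non-flatness assumptions are needed.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We write $a\lesssim b$ if $a\le Cb$ with $C$ independent of the point, and $a\asymp b$ if also $b\lesssim a$. Let $B_t$ be the closed ball of radius $t$ about $0$, and let $\hat z=z/\|z\|$. Fix a smooth nondecreasing function $\chi$ with $\chi=0$ on $[0,1]$ and $\chi=1$ on $[2,\infty)$. On any Euclidean space define
\begin{equation}\label{eq:Q}
Q_\varepsilon(y)=\bigl[\chi(\|y\|)+\varepsilon\,(1-\chi(\|y\|))\bigr]\,y,\qquad 0\le\varepsilon\le1 .
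\end{equation}
For $\varepsilon>0$ the bracket is positive and nondecreasing in $\|y\|$, so $Q_\varepsilon$ is a diffeomorphism. Every $Q_\varepsilon$ is the identity for $\|y\|\ge2$. The map $Q_1$ is the identity, and $Q_0=0$ on $B_1$.

\subsection{Three auxiliary lemmas}

Call $W$ a \emph{local pole} if it is smooth near a ball $B_\beta\subset\R^n$, $W(0)=0$, and $W>0$ and $\nabla W\ne0$ on $B_\beta\setminus\{0\}$. Its \emph{small sublevel sets} are the compact manifolds $\{z\in B_\beta:W\le c\}$ for $0<c<\min_{\partial B_\beta}W$, and their boundaries are its \emph{small level sets}. By the gradient flow, their diffeomorphism types do not depend on $c$.

\begin{lemma}\label{lem:top}
The small level sets of a local pole are diffeomorphic to $S^{n-1}$ if $n\ne5$. Its small sublevel sets are diffeomorphic to a closed ball if $n\ne4,5$. For a real analytic local pole, both statements hold for all $n\geq1$.
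\end{lemma}

\begin{proof}
For small $c$, the set $\{z\in B_\beta:W<c\}$ is connected, because each component contains a minimum of $W$. Proposition~\ref{prop:ks}, applied on this set to $W/(c-W)$, gives the first statement. The second follows from the smooth Schoenflies theorem: for $n\ne4$, a smoothly embedded $S^{n-1}$ in $\R^n$ bounds a smooth ball. This is classical for $n\le3$; for $n\ge5$ see \cite[\S9]{milnorh}.

Let $W$ be analytic. The set of $z\ne0$ at which $\nabla W(z)$ is a nonpositive multiple of $z$ is semianalytic. If it accumulated at $0$, the curve selection lemma \cite{loj} would give an analytic arc $z(t)$ with $z(0)=0$ that lies in this set for $t>0$. The analytic functions $W(z(t))$ and $\|z(t)\|^2$ vanish at $0$ and are positive afterwards, so both have positive derivative for small $t>0$. This contradicts the definition of the set.

Hence, after shrinking $\beta$, each $W_\tau=(1-\tau)W+\tau\|z\|^2$ with $0\le\tau\le1$ is a local pole on $B_\beta$. For small $c$, the projection $\{(\tau,z):W_\tau(z)\le c\}\to[0,1]$ is a proper submersion, and so is its restriction to $\{W_\tau=c\}$. By Ehresmann's theorem its fibres are diffeomorphic. The fibre at $\tau=1$ is a round ball.
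\end{proof}

\begin{lemma}\label{lem:flatten}
Let $K$ be a compact neighbourhood of $0$, and let $g:K\to[0,1]$ be continuous, zero only at $0$, and smooth elsewhere. Let $R(\varepsilon,x)$ be a smooth vector-valued map on $[0,1]\times(K\setminus\{0\})$ with $R(0,\cdot)=0$. Then there is a smooth flat $\eta:[0,\infty)\to[0,1]$, with $\eta'>0$ on $(0,\infty)$, such that
\[
\bigl\|D^j\bigl[R(\eta(g(x)),x)\bigr]\bigr\|\le C_{j,N}\,g(x)^N\qquad\text{for all }j,N\ge0 .
\]
The values $\eta(2^{-i})$, $i\geq1$, can be made smaller than any prescribed positive numbers.
\end{lemma}

\begin{proof}
Put $I_i=[2^{-i},2^{1-i}]$. By the chain rule, the derivatives of order at most $i$ of $R(\eta(g(x)),x)$ are continuous functions of $x$ and of the numbers $\eta^{(l)}(g(x))$, $0\le l\le i$. They vanish when these numbers vanish. The set $g^{-1}(I_i)$ is compact. So there is $b_i\in(0,1]$ such that these derivatives are at most $2^{-i^2}$ on $g^{-1}(I_i)$ whenever $|\eta^{(l)}|\le b_i$ on $I_i$ for all $l\le i$. We may decrease the $b_i$ at will.

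Let $e(t)=\exp(-1/t)$ for $t>0$ and $e(t)=0$ otherwise. Define
\[
\eta(t)=\sum_{i\ge1}\frac{2^{-i}\min(b_1,\dots,b_i)}{\max_{l\le i}\sup|e^{(l)}|}\;e(t-2^{-i}).
\]
The series converges with all its derivatives, so $\eta$ is smooth and flat. Also $\eta\le1$, and $\eta'>0$ on $(0,\infty)$. On $I_i$ only the terms of index at least $i$ are nonzero, so $|\eta^{(l)}|\le b_i$ there for $l\le i$. Finally, $2^{-i^2}\le g^N$ on $g^{-1}(I_i)$ when $i\ge N$, and the finitely many shells with $i<\max(j,N)$ affect only the constant.
\end{proof}

The next lemma is a scaled form of Glaeser's inequality \cite{glaeser}.

\begin{lemma}\label{lem:glaeser}
Let $G\ge0$ be smooth near $0$, with $G\lesssim\|x\|^{2p}$ for an integer $p\ge1$. Then near $0$ we have $\|D^jG\|\lesssim\|x\|^{2p-j}$ for each $j$, and $\|\nabla G\|\lesssim\sqrt G\,\|x\|^{p-1}$.
\end{lemma}

\begin{proof}
The first claim follows from Taylor's theorem. For $\|h\|\le\|x\|$ it gives
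\[
0\le G(x+h)\le G(x)+\langle\nabla G(x),h\rangle+C\|x\|^{2p-2}\|h\|^2 .
\]
We may assume $\nabla G(x)\ne0$, so that $G(x)>0$. Take $h$ opposite to $\nabla G(x)$ and of length $c\sqrt{G(x)}\,\|x\|^{1-p}$, where the constant $c$ is small enough that $\|h\|\le\|x\|$. Dividing by $\|h\|$ gives the second claim.
\end{proof}

\subsection{The local statement}

\begin{proposition}\label{prop:local}
Let $n\ge1$, $k\ge0$ and $p\ge1$ be integers, with $p\ge2$ if $k\ge1$. Let $W$ be a local pole on $\R^n$ with $W\lesssim\|z\|^{2p}$. Assume that
\begin{enumerate}
\item[(a)] $W$ is not flat, or $n=1$;
\item[(b)] its small level sets are diffeomorphic to $S^{n-1}$;
\item[(c)] if $k\ge1$, its small sublevel sets are diffeomorphic to a closed ball.
\end{enumerate}
For $x=(u,z)\in\R^k\times B_\beta$ put
\[
w=\sqrt{W(z)},\qquad r=\sqrt{\|u\|^2+W(z)},\qquad M=\sqrt{w^2+r^{2p}} .
\]
Then for small $r_0$ there is a homeomorphism $\Psi:\{r\le r_0\}\to B_{r_0}$ with $\|\Psi\|=r$, which is a smooth diffeomorphism off the origin and satisfies
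\begin{equation}\label{eq:master}
\bigl\|D^j\bigl(\Psi(x)-(u,0)\bigr)\bigr\|\le C_j\,M^{1-j}\,\|x\|^{j(p-1)}\qquad(j\ge0,\ x\ne0).
\end{equation}
\end{proposition}

The next three subsections prove this proposition. We take $r_0\le1/6$ with $r_0<\min_{\partial B_\beta}w$, and put $U=\{z\in B_\beta:w\le r_0\}$ and $\Sigma=\partial U$.

\subsection{Concentrating the angle in a cone}\label{sec:cone}

We construct a homeomorphism $\Phi:U\to B_{r_0}$ with $\|\Phi\|=w$ that is a diffeomorphism off the origin and has the form
\begin{equation}\label{eq:Phi}
\Phi(z)=w\,\Theta_0(\hat z)+F(z),\qquad \|D^jF\|\le C_jw\quad(j\ge0),
\end{equation}
where $\Theta_0:S^{n-1}\to S^{n-1}$ is smooth. For $n=1$ take $\Phi=w\hat z$. From now on let $n\ge2$.

The first nonzero Taylor term of $W$ is a nonnegative homogeneous polynomial. It is positive on some small closed round cap $\Delta'\subset S^{n-1}$. By Euler's identity, after shrinking $\beta$ and $r_0$ we have $\langle\nabla w,z\rangle>0$ whenever $0<\|z\|\le\beta$ and $\hat z\in\Delta'$. Take a smaller concentric closed cap $\Delta$ and a smooth $\psi:S^{n-1}\to[0,1]$ that equals $1$ on $\Delta$ and is supported in the interior of $\Delta'$. The vector field
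\[
X=\psi(\hat z)\frac{z}{\langle\nabla w,z\rangle}+(1-\psi(\hat z))\frac{\nabla w}{\|\nabla w\|^2}
\]
satisfies $\langle\nabla w,X\rangle=1$. Since $w:U\setminus\{0\}\to(0,r_0]$ is proper, following $X$ up to $\Sigma$ defines a map $\pi$ for which $(w,\pi):U\setminus\{0\}\to(0,r_0]\times\Sigma$ is a diffeomorphism. Each ray with direction in $\Delta$ meets $U\setminus\{0\}$ in one full trajectory. In particular, $z\mapsto\hat z$ maps $\Sigma_\Delta=\{z\in\Sigma:\hat z\in\Delta\}$ diffeomorphically onto $\Delta$.

By (b) there is a diffeomorphism $h:\Sigma\to S^{n-1}$. The disc theorem says that two equally oriented smooth embeddings of a closed $(n-1)$-disc in $S^{n-1}$ differ by a diffeomorphism isotopic to the identity \cite{palais}, \cite[Chapter 8, \S3]{hirsch}. So we may compose $h$ with a diffeomorphism isotopic to an orthogonal map and arrange that $h(z)=\hat z$ on $\Sigma_\Delta$. The angle $\theta=h\circ\pi$ then satisfies
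\begin{equation}\label{eq:theta}
\theta(z)=\hat z\ \text{ if }\hat z\in\Delta,\qquad \theta(z)\notin\Delta\ \text{ if }\hat z\notin\Delta .
\end{equation}

Use a scaled stereographic projection to identify $S^{n-1}$ with $\R^{n-1}\cup\{\infty\}$, so that $\Delta=\{\|y\|\ge1\}\cup\{\infty\}$. The maps \eqref{eq:Q} become maps $\Theta_\varepsilon$ of the sphere, jointly smooth in $\varepsilon\in[0,1]$ and the point. They are diffeomorphisms isotopic to the identity for $\varepsilon>0$, and $\Theta_0$ is constant outside $\Delta$. By \eqref{eq:theta},
\[
\Theta_0(\theta(z))=\Theta_0(\hat z)\qquad\text{for all }z\in U\setminus\{0\}.
\]
Apply Lemma~\ref{lem:flatten} with $g=w$ and $R(\varepsilon,z)=w\,[\Theta_\varepsilon(\theta(z))-\Theta_0(\theta(z))]$. Call the resulting function $\eta_1$, and set
\[
\Phi(z)=w\,\Theta_{\eta_1(w)}(\theta(z)),\qquad\Phi(0)=0 .
\]
Then \eqref{eq:Phi} holds. In the coordinates $(w,\theta)$ on the source and polar coordinates on the target, $\Phi$ preserves the radius and acts by a smooth family of diffeomorphisms of the sphere. So it is a diffeomorphism off the origin. Since $\|\Phi\|=w$, it is a continuous bijection between compact sets, hence a homeomorphism.

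If $k=0$, we set $\Psi=\Phi$.

\subsection{Adding the non-degenerate directions}

Let $k\ge1$. Then $p\ge2$, so $3t^p\le t/2$ for $0<t\le r_0$.

We first find a diffeomorphism $E:U\to B_{r_0}$ that equals $\Phi$ near $\Sigma$. This is elementary for $n=1$. For $n\ge2$, assumption (c) lets us start Section~\ref{sec:cone} from a map $h$ that extends to a diffeomorphism $U\to B_1$. The map $\Phi|_\Sigma/r_0$ differs from this initial $h$ by a diffeomorphism of the sphere that is isotopic to an orthogonal map and therefore extends over the ball. So $\Phi|_\Sigma$ extends to a diffeomorphism $E$. By uniqueness of collars \cite[Chapter 8]{hirsch}, we can make $E=\Phi$ near $\Sigma$.

Next we shrink the region where the two maps differ. Extend $\Gamma=E\circ\Phi^{-1}$ by the identity to a homeomorphism of $\R^n$. It is a local diffeomorphism off the origin. For $0<t\le r_0$ put
\[
T_t(\xi)=\bigl[1+t^{-p}\chi(2\|\xi\|/t^p)\bigr]\xi,\qquad E_t=T_t^{-1}\circ\Gamma\circ T_t\circ\Phi .
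\]
The $T_t$ form a smooth family of diffeomorphisms of $\R^n$. Where $w\ge t^p$, we have $\|T_t(\Phi)\|>1$ and hence $E_t=\Phi$. Where $w<t^p/2$, we have $E_t=T_t^{-1}\circ E$. Therefore $E_t(z)$ is smooth in $(t,z)$, including at $z=0$, and each $E_t$ is a diffeomorphism $U\to B_{r_0}$. By bijectivity, $\|E_t\|<t^p$ where $w<t^p$. Consequently $\chi(\|E_t\|/t^p)=\chi(w/t^p)$ everywhere.

Apply Lemma~\ref{lem:flatten} with $g=r$ and $R(\varepsilon,x)=\varepsilon\,(1-\chi(w/r^p))\,E_r(z)$. This map is smooth for $x\ne0$, because $\chi(w/r^p)$ vanishes near every such point with $z=0$. Call the resulting function $\eta_2$, and define diffeomorphisms $\Phi_t:U\to B_{r_0}$ by
\begin{equation}\label{eq:Phit}
\Phi_t=t^p\,Q_{\eta_2(t)}(E_t/t^p)=\chi(w/t^p)\,\Phi+\eta_2(t)\,(1-\chi(w/t^p))\,E_t .
\end{equation}
They satisfy $\|\Phi_t\|\le\max(w,t^p)$, and $\Phi_t=\Phi$ where $w\ge2t^p$.

We restore the norm by rescaling $u$. Define a smooth positive function on $U$ by
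\[
\kappa_t(z)=\sqrt{\frac{t^2-\|\Phi_t(z)\|^2}{t^2-W(z)}}\ \text{ if }w<3t^p,\qquad \kappa_t(z)=1\ \text{ if }w>2t^p .
\]
The two formulas agree on the overlap. The map $(u,z)\mapsto(\kappa_t(z)u,\Phi_t(z))$ is a diffeomorphism $\R^k\times U\to\R^k\times B_{r_0}$, and
\[
\|\kappa_tu\|^2+\|\Phi_t\|^2-t^2=\kappa_t^2\,(r^2-t^2).
\]
So it takes the level set $\{r=t\}$ diffeomorphically onto the sphere of radius $t$. Substituting $t=r(x)$, set
\[
\Psi(x)=\bigl(\kappa_{r}(z)\,u,\ \Phi_{r}(z)\bigr),\qquad\Psi(0)=0 .
\]
Off the origin, $\Psi$ is smooth, $\|\Psi\|=r$ has no critical point, and $\Psi$ is a diffeomorphism from each level set onto the corresponding sphere. Hence $\Psi$ is a diffeomorphism off the origin and a homeomorphism onto $B_{r_0}$.

\subsection{Derivative estimates}

Now let $k\ge0$ be arbitrary. Put $L=M/\|x\|^{p-1}$. Since $r\lesssim\|x\|$, we have $M\lesssim\|x\|^p$ and $L\lesssim\|x\|\lesssim1$.

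For a positive function $a$ on a given region, write $f\in\Sy(a)$ if $\|D^jf\|\le C_j\,aL^{-j}$ on that region for all $j\ge0$. Estimate \eqref{eq:master} says that $\Psi-(u,0)\in\Sy(M)$. The product rule and the chain rule give three pointwise facts:
\begin{itemize}
\item If $f\in\Sy(a)$ and $g\in\Sy(b)$, then $fg\in\Sy(ab)$.
\item If $f\in\Sy(a)$ and $f\asymp a$, then $f^\tau\in\Sy(a^\tau)$ for every real $\tau$.
\item If $f\in\Sy(1)$ and $\phi$ is smooth near the closure of the range of $f$, then $\phi\circ f\in\Sy(1)$.
\end{itemize}

We have $W\in\Sy(M^2)$ on all of $\{0<r\le r_0\}$. Indeed, $W\le M^2$, and Lemma~\ref{lem:glaeser} gives
\[
\|\nabla W\|\lesssim w\|z\|^{p-1}\le M^2L^{-1},\qquad
\|D^jW\|\lesssim\|x\|^{2p-j}=M^2L^{-2}\|x\|^{2-j}\lesssim M^2L^{-j}\quad(j\ge2).
\]

On $\Omega_1=\{w>r^p/2\}$ we have $w\asymp M$, so $w\in\Sy(M)$. Also $L\lesssim\|z\|^p/\|x\|^{p-1}\le\|z\|$ there. The $j$-th derivatives of $\Theta_0(\hat z)$ are $O(\|z\|^{-j})$ by homogeneity, so $\Theta_0(\hat z)\in\Sy(1)$. By \eqref{eq:Phi} and $L\lesssim1$,
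\begin{equation}\label{eq:PhiS}
\Phi\in\Sy(M)\quad\text{on }\Omega_1 .
\end{equation}
If $k=0$, then $r=w$ and $\Omega_1$ is the whole punctured domain, so \eqref{eq:master} holds. If $k\ge1$, then \eqref{eq:PhiS} proves \eqref{eq:master} on $\{w>2r^p\}$, where $\Psi=(u,\Phi)$.

It remains to treat $\Omega_2=\{w<3r^p\}$ for $k\ge1$. There $M\asymp r^p$, $L\lesssim r$ and $3r^2/4\le\|u\|^2\le r^2$. Hence $u\in\Sy(r)$, $r^2=\|u\|^2+W\in\Sy(r^2)$, and $r^{-p}\in\Sy(r^{-p})$. It follows that $\chi(w/r^p)\in\Sy(1)$ on $\Omega_1\cap\Omega_2$.

Consider the two terms on the right of \eqref{eq:Phit}, with $t=r(x)$. The first lies in $\Sy(M)$ on $\Omega_1\cap\Omega_2$ by \eqref{eq:PhiS}, and it vanishes on $\{w<r^p\}$. All derivatives of the second are $O(r^p)$, by the choice of $\eta_2$. Thus $x\mapsto\Phi_r(z)$ lies in $\Sy(M)$ on $\Omega_2$. Finally, $\kappa_r=\sqrt{1+\nu}$, where
\[
\nu=\frac{W-\|\Phi_r\|^2}{\|u\|^2}\in\Sy(M^2/r^2)\subset\Sy(1),\qquad|\nu|\le\tfrac13 .
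\]
Therefore $(\kappa_r-1)u=\nu u/(1+\sqrt{1+\nu})\in\Sy(M^2/r)\subset\Sy(M)$. This proves Proposition~\ref{prop:local}. \qed

\subsection{Regularity at the origin}

\begin{lemma}\label{lem:reg}
The map of Proposition~\ref{prop:local} is locally Lipschitz. If $p\ge2$, it is $\C^1$. If $p\ge2$ and $W\ge c\|z\|^{2q}$ with $c>0$, it is of class $\Lip^s$ with $s=q/(q-p+1)$.
\end{lemma}

\begin{proof}
It suffices to study $f=\Psi-(u,0)$ on a small ball about $0$. By \eqref{eq:master}, $\|f\|\lesssim\|x\|^p$ and $\|Df\|\lesssim\|x\|^{p-1}$. This proves the first two claims.

In the third claim $q\ge p$, so $M\gtrsim\|z\|^q+\|u\|^p\gtrsim\|x\|^q$. Put $\mu=M^{1/s}$. Then $L\gtrsim M^{1-(p-1)/q}=\mu$, and \eqref{eq:master} gives
\[
\|D^jf\|\lesssim\mu^{s-j}.
\]
Lemma~\ref{lem:glaeser}, applied to the smooth function $M^2$, gives $\|\nabla M\|\lesssim\|x\|^{p-1}=M/L$. Hence $\|\nabla\mu\|\lesssim\mu/L\lesssim1$, so $\mu$ is Lipschitz with some constant $A>0$.

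Write $s=d+\alpha$ with $0<\alpha\le1$. The derivatives of $f$ of order at most $d$ tend to $0$ at the origin, so $f\in\C^d$. Take two points $x,x'$. If $\|x-x'\|\ge\mu(x)/(2A)$, then both $\mu(x)$ and $\mu(x')$ are $O(\|x-x'\|)$, and
\[
\|D^df(x)\|+\|D^df(x')\|\lesssim\|x-x'\|^\alpha .
\]
Otherwise $\mu\ge\mu(x)/2>0$ on the segment from $x$ to $x'$, and
\[
\|D^df(x)-D^df(x')\|\lesssim\mu(x)^{\alpha-1}\|x-x'\|\lesssim\|x-x'\|^\alpha .\qedhere
\]
\end{proof}

\subsection{Global construction of $\Psi$}

Let $V$ be as in Theorem~\ref{thm:main}, and put $r=\sqrt V$. The sets $\{r\le r_0\}$ shrink to the origin as $r_0\to0$. In each case we first obtain a homeomorphism $\Psi_0$ from $\{r<r_0\}$ onto the open ball of radius $r_0$, with $\|\Psi_0\|=r$ and with the asserted regularity. We use Proposition~\ref{prop:local} and Lemma~\ref{lem:reg}, and Lemma~\ref{lem:top} supplies assumptions (b) and (c).
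\begin{itemize}
\item For $i)$, apply the proposition to the local pole $V$ itself, with $(n,k,p)$ replaced by $(m,0,1)$.
\item For $ii)$, apply it to $W$ in the coordinates \eqref{eq:split}. If $n=4<m$, assumption (c) may be unavailable. In that case apply it with $k=0$ to obtain $\Phi$, and take $\Psi_0=(u,\Phi(z))$.
\item For $iii)$ with $n=1$, apply it to $W$ with $p=2$. For $n=0$, take the Morse chart $\Psi_0=u$.
\end{itemize}
If $V$ is analytic near $0$, then so is $W$, and Lemma~\ref{lem:top} gives (b) and (c) in all dimensions. No exception is then needed.

The function $r:\X\setminus\{0\}\to(0,\infty)$ is a proper submersion. So the flow of $\nabla r/\|\nabla r\|^2$ identifies $\X\setminus\{0\}$ with $(0,\infty)\times\{r=1\}$, with $r$ as the first coordinate. Choose a diffeomorphism $\Lambda:[0,\infty)\to[0,r_0)$ that is the identity near $0$. Applying $\Lambda$ to the first coordinate gives a smooth diffeomorphism $\Lambda_V:\X\to\{r<r_0\}$ that is the identity near the origin. Likewise, $\Lambda_0(\xi)=\Lambda(\|\xi\|)\hat\xi$ is a smooth diffeomorphism from $\R^m$ onto the open ball of radius $r_0$. Put
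\[
\Psi=\Lambda_0^{-1}\circ\Psi_0\circ\Lambda_V .
\]
Then $\|\Psi\|=\Lambda^{-1}(\Lambda(r))=r$, and $\Psi$ inherits all the regularity properties of $\Psi_0$. This proves Theorem~\ref{thm:main}. \qed

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

\subsection{Three arms cannot all be nearly affine}

Let $\gamma_j:[0,\infty)\to[0,\infty)$ be smooth and strictly increasing, with $\gamma_j(0)=0$. Let $\Psi_j$ be homeomorphisms of $\R^m$ with
\[
\|\Psi_j(u,z)\|^2=\|u\|^2+P(z)+\gamma_j(\|z\|).
\]
Given $\rho_j\in(0,1]$, put $\lambda_j=\sqrt{\gamma_j(\rho_j)}$ and $\ell_j=\lambda_j\rho_j^{1-p}\ge\lambda_j$. Limits below are taken as $j\to\infty$.

\begin{lemma}\label{lem:arms}
The following two conditions cannot both hold.
\begin{enumerate}
\item[(A)] $\sup_{[0,2\rho_j]}\gamma_j'=o(\rho_j^{2p-1})$.
\item[(B)] For each $a\in\{e_1,-e_1,e_2\}\subset\R^n$ there are polynomial maps $T_{j,a}$, of degree bounded independently of $j$, such that for every $K>0$
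\[
\sup\bigl\{\|\Psi_j(x)-T_{j,a}(x)\|:\ \|x-(0,\rho_ja)\|\le K\ell_j\bigr\}=o(\lambda_j).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Assume both, and omit the index $j$. Condition (A) gives $\lambda=o(\rho^p)$ and $\ell=o(\rho)$.

\emph{Step 1: cross-sections.} Parametrize the hyperplane $\Pi_a=\{\langle z,a\rangle=\rho\}$ by
\[
\sigma_a(\zeta)=(\lambda y',\ \rho a+\ell y),\qquad\zeta=(y',y)\in\R^k\times a^\perp\cong\R^{m-1},
\]
and put $F_a=\lambda^{-1}\Psi\circ\sigma_a$. By \eqref{eq:P}, $P(\rho a+\ell y)\ge\rho^{2p-2}\ell^2\|y\|^2=\lambda^2\|y\|^2$ for all $y$. Hence
\begin{equation}\label{eq:coercive}
\|F_a(\zeta)\|\ge\|\zeta\|\qquad\text{for all }\zeta .
\end{equation}
For bounded $y$ we have $P(\rho a+\ell y)=\lambda^2(\|y\|^2+o(1))$ and, by (A),
\[
0\le\gamma(\|\rho a+\ell y\|)-\gamma(\rho)\le\frac{\ell^2\|y\|^2}{2\rho}\sup_{[0,2\rho]}\gamma'=o(\lambda^2).
\]
So $\|F_a(\zeta)\|^2\to1+\|\zeta\|^2$ locally uniformly.

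By (B), $F_a$ differs from a polynomial map of bounded degree by a term that tends to $0$ locally uniformly. These polynomials are bounded on the unit ball. Along a subsequence, each of the three maps $F_a$ therefore converges locally uniformly to a polynomial map whose squared norm is $1+\|\zeta\|^2$. Leading terms cannot cancel in a sum of squares, so the limit is affine, say $v_a+A_a\zeta$. Comparing coefficients shows that $\|v_a\|=1$ and that $A_a$ is an isometry onto $v_a^\perp$.

Among three unit vectors, some two are not antipodal. Choose $a\ne b$ with $v_a\ne-v_b$, and let $\xi=2(v_a+v_b)/(1+\langle v_a,v_b\rangle)$. Then $\langle\xi,v_a\rangle=\langle\xi,v_b\rangle=2$. Put $x^*=(u^*,z^*)=\Psi^{-1}(\lambda\xi)$.

\emph{Step 2: $\langle z^*,a\rangle>\rho$ for large $j$.} On the cylinder $[0,1]\times B_K\subset\R\times\R^{m-1}$, with $K=\|\xi\|+1$, consider
\[
G(t,\zeta)=t\xi-F_a(\zeta).
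\]
Its limit $t\xi-v_a-A_a\zeta$ is an affine isomorphism. The only zero of this limit has $t=1/2$ and $\|\zeta\|\le\|\xi\|/2$, so it lies in the interior. For large $j$, the map $G$ thus has no zero on the boundary and has Brouwer degree $\pm1$ at $0$. Fix such a $j$. By \eqref{eq:coercive}, the same two statements hold for every larger $K$. In particular $G(1,\cdot)$ never vanishes, so $x^*\notin\Pi_a$.

Suppose that $\langle z^*,a\rangle<\rho$. For $0\le\tau\le1$ put
\[
c_\tau(t)=(1-\tau)\Psi^{-1}(t\lambda\xi)+\tau tx^*,\qquad G_\tau(t,\zeta)=\lambda^{-1}\Psi(c_\tau(t))-F_a(\zeta).
\]
Then $G_0=G$. By injectivity of $\Psi$, we have $G_\tau(t,\zeta)=0$ exactly when $c_\tau(t)=\sigma_a(\zeta)$. The paths $c_\tau$ stay in a bounded set, and their common endpoints $0$ and $x^*$ are not in $\Pi_a$. So for large $K$ no $G_\tau$ vanishes on the boundary of the cylinder. But the segment $c_1$ misses $\Pi_a$, so $G_1$ has degree $0$. This contradicts the homotopy invariance of the degree.

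\emph{Step 3: conclusion.} In the same way, $\langle z^*,b\rangle>\rho$. This is impossible if $b=-a$. Otherwise $|z_1^*|>\rho$ and $|z_2^*|>\rho$, so
\[
\rho^{2p}\le P(z^*)\le\|\Psi(x^*)\|^2=\lambda^2\|\xi\|^2=o(\rho^{2p}),
\]
which is again impossible.
\end{proof}

\subsection{Choice of the examples}

The functions in Theorem~\ref{thm:sharp} have the form $V=\|u\|^2+P(z)+\gamma(\|z\|)$, where $\gamma(0)=0$, $\gamma$ is unbounded, and $\gamma'>0$ on $(0,\infty)$. They are smooth, proper and positive definite, and $\langle\nabla V,x\rangle>0$ for $x\ne0$. So they are single pole functions.

$i)$ Suppose that the claim fails along a sequence $\delta_j\to0$ with $\delta_j\le1$, and let $\Psi_j$ be polar maps of the excluded regularity. Take $\gamma_j(t)=\delta_jt^{2q}$. Since $q\ge p$, condition (A) holds for any choice of $\rho_j\in(0,1]$. Moreover,
\[
\ell_j=\delta_j^{1/2}\rho_j^{\,q-p+1},\qquad \ell_j^{\,s}=\delta_j^{s/2}\rho_j^{\,q}\le\lambda_j .
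\]
For fixed $j$, the Taylor expansion of $\Psi_j$ of degree $\lfloor s\rfloor$ has remainder $o(\|h\|^s)$ as the increment $h$ tends to $0$, uniformly over base points near the origin. Let $T_{j,a}$ be this Taylor polynomial at $(0,\rho_ja)$. Choose $\rho_j$ so small that the remainder is at most $\ell_j^{\,s}/j$ for $\|h\|\le j\ell_j$. Then (B) holds, contradicting Lemma~\ref{lem:arms}.

$ii)$ Put $\rho_j=2^{-j}$ and $\gamma_j(t)=\gamma(t)=\eta(t)+t\chi(t)$, with $\eta$ given by Lemma~\ref{lem:flatten} for $R=0$. Choose the values $\eta(\rho_j)$ so small that $\omega(j\ell_j)\le\rho_j^{p-1}/j$. Condition (A) holds because $\gamma$ is flat. Suppose that $\Psi$ is a $\C^1$ polar map and that $D\Psi$ has modulus $\omega$ near $0$. Fix $K$. For large $j$, the first-order Taylor remainder of $\Psi$ on the ball of radius $K\ell_j$ about $(0,\rho_ja)$ is at most
\[
CK\ell_j\,\omega(K\ell_j)\le CK\lambda_j/j .
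\]
So (B) holds with $\Psi_j=\Psi$, contradicting Lemma~\ref{lem:arms}. \qed

\section{Proof of Theorem~\ref{thm:flat}}\label{app:flat}

We treat both parts together. In $i)$ let $k=0$, and in $ii)$ let $\omega(t)=t$.

\subsection{A flat function with thin necks}

For $j\ge1$ let $\rho_j=4^{-j}$ and $\mathcal A_j=\{z\in\R^n:\rho_j/2<\|z\|<3\rho_j/2\}$. These annuli have disjoint closures. Choose a smooth, flat, nondecreasing, unbounded function $\gamma$ on $[0,\infty)$ that is positive on $(0,\infty)$ and equals a constant $c_j^2$, $c_j>0$, on each interval $[\rho_j/2,3\rho_j/2]$. It can be obtained by integrating a sum of bump functions supported off these intervals, with heights that decay rapidly towards $0$. Choose $0<\delta_j<\rho_j/4$ with
\begin{equation}\label{eq:delta}
\omega(2\sqrt{\delta_j})\le c_j/j .
\end{equation}
Take $h_j\in(0,\rho_j)$ so close to $\rho_j$ that the cap $\{z\in B_{\rho_j}:z_1\ge h_j\}$ has diameter at most $\delta_j$. Its base $N_j=\{z\in B_{\rho_j}:z_1=h_j\}$ will be the neck. Since $n\ge2$, the open set $\mathcal A_j\setminus N_j$ is connected. Choose a finite set $Z_j\subset\mathcal A_j\setminus N_j$ such that every point of $\partial B_{\rho_j}$ is within $\delta_j$ of $Z_j$.

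Compactly supported diffeomorphisms of a connected manifold of dimension at least two act transitively on finite sets of any given size. So there is a diffeomorphism $H_j$, compactly supported in $\mathcal A_j\setminus N_j$, with
\[
H_j(Z_j)\subset\{z\in B_{\rho_j}:z_1>h_j\}.
\]
Let $H$ equal $H_j$ on each $\mathcal A_j$ and the identity elsewhere. It is a homeomorphism of $\R^n$ and a diffeomorphism off the origin. The function $g=\|H\|$ satisfies $g\asymp\|z\|$ and $\gamma(g(z))=\gamma(\|z\|)$. Take $\eta$ from Lemma~\ref{lem:flatten} with this $g$ on $B_1$ and with $R(\varepsilon,z)=\varepsilon$. Set
\[
W(z)=\gamma(\|z\|)+\eta(g(z))=(\gamma+\eta)(g(z)).
\]
The first expression shows that $W$ is smooth, flat and proper. The second shows that it has no critical point other than $0$, because $(\gamma+\eta)'>0$ on $(0,\infty)$. So $W$ is a flat single pole function.

\subsection{A polar map must collapse a sphere}

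Suppose that $\Psi$ is a polar map of $V=\|u\|^2+W(z)$ that has modulus $\omega$ near $0$, with constant $C$. Choose $z_j\in N_j\cap\partial B_{\rho_j}$, and put
\[
t_j=\sqrt{W(z_j)}\ge c_j,\qquad\xi_j=\Psi(0,z_j),\qquad S_j=\{V\le t_j^2\}=\Psi^{-1}(B_{t_j}).
\]
Then $\|\xi_j\|=t_j\to0$, so the sets $S_j$ shrink to the origin. Since $H(z_j)=z_j$, we have $W(z)\le t_j^2$ exactly when $g(z)\le\rho_j$. Let $j$ be large.

Suppose that $(u,z)\in S_j$ and that the first coordinate of $H(z)$ equals $h_j$. Then $H(z)\in N_j$, so $z\in N_j$. Since $\|\nabla W\|\le1$ near $0$, we get $\|u\|^2\le W(z_j)-W(z)\le\delta_j$. So $(u,z)$ is within $2\sqrt{\delta_j}$ of $(0,z_j)$, and \eqref{eq:delta} gives $\|\Psi(u,z)-\xi_j\|\le Ct_j/j$. Hence $\Psi(u,z)$ lies outside the convex set
\[
K_j=\{\xi\in B_{t_j}:\langle\xi,\xi_j\rangle<(1-C/j)\,t_j^2\}.
\]
The set $\Psi^{-1}(K_j)\subset S_j$ is connected and contains $0$. By what we just showed, the first coordinate of $H(z)$ never equals $h_j$ on it, so it is less than $h_j$ throughout.

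For $z\in Z_j$, the point $(0,z)$ lies in $S_j$ and the first coordinate of $H(z)$ exceeds $h_j$. Therefore $\Psi(0,z)\in B_{t_j}\setminus K_j$, which gives $\|\Psi(0,z)-\xi_j\|^2\le2Ct_j^2/j$. Every point of $\partial B_{\rho_j}$ is within $\delta_j$ of $Z_j$, so \eqref{eq:delta} now yields
\[
\sup_{\|z\|=\rho_j}\|\Psi(0,z)-\xi_j\|=o(t_j).
\]

\subsection{The contradiction}

We have shown that $\Psi$ maps the sphere $\{0\}\times\partial B_{\rho_j}$ into a ball with centre $\xi_j$ and radius $o(t_j)$. The preimage of that ball is contractible and contains the sphere. But the sphere is not null-homotopic in $\{z\ne0\}$. So the preimage contains a point $(u_j,0)$, and
\begin{equation}\label{eq:axis}
\Psi(u_j,0)=\xi_j+o(t_j).
\end{equation}
If $k=0$, the left side is $0$, whereas $\|\xi_j\|=t_j$. This proves $i)$.

Let $k\ge1$, and suppose that $\Psi$ is a $\C^1$ polar map. It has modulus $\omega(t)=t$ near $0$, so \eqref{eq:axis} applies. Since $\|u_j\|=\|\Psi(u_j,0)\|=O(t_j)$, the matrix $J=\partial_u\Psi(0)$ satisfies $Ju_j=\xi_j+o(t_j)$. Continuity of $D\Psi$ at the origin then gives
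\[
\Psi(-u_j,z_j)=\Psi(0,z_j)-Ju_j+o(t_j)=o(t_j).
\]
But $\|\Psi(-u_j,z_j)\|^2=\|u_j\|^2+t_j^2\ge t_j^2$. This contradiction proves $ii)$. \qed

\end{document}
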